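# Formation maneuver control with the complex Laplacian beyond 2-rooted graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when constant complex Laplacian weights can drive $n\ge3$ planar single integrators on an undirected graph to a desired shape with a designed translation, rotation and scaling. A 2-rooted graph is known to be sufficient, and it is necessary for a formation at rest. We show that it is not necessary for a formation in motion. For every shape without coincident agents and every non-zero motion, suitable weights exist if and only if the graph is connected and the removal of the agent with zero desired velocity, if there is one, leaves at most two components. In that case, almost every choice of the $n-2$ eigenvalues that govern the shape error can be assigned exactly. We also find the gain that a given convergence rate requires. Let $\ell$ be the number of end blocks of a connected graph, with $\ell=2$ if there is no cut node. For a generic shape and large $h$, the best rate among Laplacians of norm at most $h$ has the exact order $h^{(n-\ell)/(n-2)}$. Finally, we give closed-form weights for star graphs and discuss three applications.

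## 1 Introduction

A team of robots that escorts a target or sweeps an area has to keep a geometric pattern while it moves. Every sensing link needed for this task can be lost to occlusion or limited range, so it matters which graphs suffice. Controllers based on the complex Laplacian [1,2] are attractive in this setting. They are linear and memoryless, and they need neither communication nor a common orientation. Lin, Wang, Han and Fu [1] showed that the graph condition for holding a shape at rest with them is that the graph be *2-rooted*.

Garcia de Marina [3] showed that a change of the weights also sets the formation in motion. The main theorem of [3] starts from an undirected 2-rooted graph and a Laplacian that stabilizes the static shape. It adds a motion term and proves global convergence when the static term has a sufficiently large gain. The technique has been carried over to affine formations [4] and to directed sensing [5]. The leader-follower maneuvers of Fang and Xie [6] ask that every follower be 2-reachable from the leaders, and the recent comparison in [7] still lists 2-rootedness as the graph requirement of the complex Laplacian. Zhao, Wu and Garcia de Marina [8] stabilize a static formation almost globally on any connected graph, but their controller is nonlinear, has internal states and uses communication. Motoyama and Cai [9] assign the eigenstructure of a formation, with the graph being an outcome of the design.

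In this paper, we keep the control law and the motions of [3], but we do not treat the motion as a perturbation. The motion itself can hold a shape that the graph cannot hold at rest. For undirected graphs, shapes without coincident agents and non-zero motions, we prove two results.

First, Theorem 5 replaces 2-rootedness by a necessary and sufficient condition. Connectivity is enough, unless an agent sits at the fixed point of the motion and its removal leaves three or more components. For example, every tree can perform every translation of every such shape, whereas the only 2-rooted trees are the paths.

Second, Theorem 9 gives the optimal order of the convergence rate as a function of the gain. The exponent depends only on the numbers of agents and end blocks, and it equals one exactly for the 2-rooted graphs. The upper bound on the rate holds for every shape, and the matching design exists for generic shapes.

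Both results concern the existence of weights. As with the stabilizing gains in [1,3], the weights are computed centrally and offline, and the resulting controller is distributed.

The paper is organized as follows. Section 2 collects notation and tools. Section 3 states the control problem, and Section 4 describes the modified Laplacians. Section 5 proves the two theorems. Section 6 discusses applications, and Section 7 concludes.

## 2 Preliminaries

### 2.1 Notation and graph theory

We write $\iota$ for the imaginary unit, $\mathbf 1$ for the all-one vector, $e_i$ for the standard basis vectors, and $\|\cdot\|$ for the Euclidean and spectral norms. The principal submatrix of $X$ on an index set $J$ is $X[J]$, with $\det X[\emptyset]=1$. For a vector $k$, we set $k^J:=\prod_{i\in J}k_i$. A property is *generic* if it holds outside the zero set of a non-zero polynomial.

The graph $\mathcal G=(\mathcal V,\mathcal E)$ is undirected and has $n\ge3$ nodes. The neighbors of $i$ form the set $\mathcal N_i$, and $\bar{\mathcal N}_i:=\mathcal N_i\cup\{i\}$. A *leaf* is a node with one neighbor. The subgraph induced by $J\subseteq\mathcal V$ is $\mathcal G[J]$, and an *outside neighbor* of $J$ is a node not in $J$ that is adjacent to $J$. The graph is *2-rooted* if there are two nodes such that every other node $i$ can be reached from one of them after removing any single node different from $i$.

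Let $\mathcal G$ be connected. A *cut node* is a node whose removal disconnects $\mathcal G$. A *block* is a maximal connected subgraph without a cut node of its own. If $\mathcal G$ has a cut node, its blocks and cut nodes form a tree, whose leaves are the *end blocks* [10].

We choose a set $\mathcal R$ of *roots* as follows. If $\mathcal G$ has a cut node, we take one non-cut node from each end block. Otherwise, we take any two nodes. We set

$$\ell:=|\mathcal R|\ge2,\qquad \mathcal I:=\mathcal V\setminus\mathcal R,\qquad m:=|\mathcal I|=n-\ell\ge1 .$$

In a tree, the roots are the leaves.

**Lemma 1.** *Let $\mathcal G$ be connected.*

1. *Every non-empty connected set $\mathcal C\subseteq\mathcal I$ has at least two outside neighbors.*
2. *If $\ell\ge3$, then no two roots are adjacent and $\mathcal G[\mathcal I]$ is connected.*
3. *The graph is 2-rooted if and only if $\ell=2$.*

**Proof.** (1) The set $\mathcal C$ has an outside neighbor $b$. If it has no other, then $\mathcal C$ is a component of $\mathcal G-b$. It is not the only component, because it misses at least two roots. Hence $b$ is a cut node, and $\mathcal C\cup\{b\}$ contains an end block. The root of that block lies in $\mathcal C$, which is a contradiction.

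(2) Each root lies in a single block, and these blocks are different, so roots are not adjacent. When the roots are removed, each block loses at most one node, keeps its cut nodes and stays connected.

(3) After the removal of one node, each component has only one outside neighbor, so it contains a root by (1). This settles the case $\ell=2$. If $\ell\ge3$, any two nodes miss all the non-cut nodes of some end block. Removing the cut node of that block makes those non-cut nodes unreachable. ∎

### 2.2 Frameworks and desired shape

Agent $i$ has position $p_i\in\mathbb C$, and $p\in\mathbb C^n$ is the configuration. Throughout the paper, a *reference shape* is a vector $p^*\in\mathbb C^n$ **with pairwise distinct entries**. The *desired shape* is

$$\mathcal S:=\{c_1\mathbf 1+c_2p^*\;:\;c_1,c_2\in\mathbb C\}.$$

A *static row* of agent $i$ is a row vector that is supported on $\bar{\mathcal N}_i$ and annihilates $\mathcal S$. A *static Laplacian* is a matrix whose $i$-th row is a static row of $i$, for every $i$.

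**Lemma 2.** *Let $\mathcal G$ be connected and $J\subsetneq\mathcal V$. Suppose that $x\ne0$ vanishes outside $J$ and is annihilated by all the static rows of all the agents in $J$. Then some component $\mathcal C$ of $\mathcal G[J]$ has exactly one outside neighbor $b$, and there is $\beta\neq0$ such that $x_i=\beta(p_i^*-p_b^*)$ on $\mathcal C\cup\{b\}$.*

**Proof.** For each $i\in J$, the vector $x$ agrees on $\bar{\mathcal N}_i$ with some $\alpha_i\mathbf 1+\beta_ip^*$. If $i,j\in J$ are adjacent, the two expressions agree at the distinct points $p_i^*$ and $p_j^*$, so they coincide.

Take a component $\mathcal C$ of $\mathcal G[J]$ on which $x$ is not zero. On $\mathcal C$ and its outside neighbors, $x$ agrees with a single non-zero vector $\alpha\mathbf 1+\beta p^*$. This vector has at most one zero entry. The set $\mathcal C$ has at least one outside neighbor, and $x$ vanishes at all of them. The claim follows. ∎

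### 2.3 Algebraic tools

We use three classical facts. A set is *constructible* if it is a finite Boolean combination of zero sets of polynomials.

**(F1)** (Rado [11].) Given finitely many subspaces $U_i$ of a vector space, one can choose linearly independent vectors $u_i\in U_i$ if and only if $\dim\sum_{i\in J}U_i\ge|J|$ for every index set $J$.

**(F2)** (Chevalley, see [12].) Polynomial images of constructible sets are constructible. A constructible subset of $\mathbb C^d$ with non-empty Euclidean interior contains the complement of the zero set of a non-zero polynomial.

**(F3)** (Open mapping theorem, see [12].) Let $F$ be holomorphic near $0\in\mathbb C^d$, with values in $\mathbb C^d$ and an isolated zero at $0$. Then the image of every neighborhood of $0$ is a neighborhood of $0$. Consequently, a proper polynomial map $\mathbb C^d\to\mathbb C^d$ is onto, since its fibers are finite and its image is both open and closed.

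## 3 Agents' dynamics and collective motion

The agents are single integrators with the distributed control law

$$\dot p_i=u_i=-\sum_{j\in\mathcal N_i}\tilde w_{ij}(p_i-p_j),\qquad \tilde w_{ij}\in\mathbb C. \tag{1}$$

This is the law of [3], with all the gains absorbed into the weights. The weights are constant, need not be symmetric, and may vanish. We write the closed loop as $\dot p=Ap$, where $-A$ is the complex Laplacian with weights $\tilde w_{ij}$.

A *motion* is a pair $(v,s)\in\mathbb C^2$ with $s=a+\iota\omega$. Here $v$ is the translational velocity, $a$ the scaling rate and $\omega$ the angular speed. The desired velocity of agent $i$ at the reference shape is

$$v_i^*:=v+sp_i^* .$$

An agent with $v_i^*=0$ is called a *pivot*. A non-zero motion has at most one pivot, and a non-zero translation has none.

Let $\mathcal A$ be the set of closed-loop matrices of (1) that satisfy $Ap^*=v\mathbf 1+sp^*$. When it is non-empty, $\mathcal A$ is an affine space. The rows of its elements can be chosen independently, and two choices of the $i$-th row differ by an arbitrary static row of $i$.

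Every $A\in\mathcal A$ leaves $\mathcal S$ invariant and has the eigenvalues $0$ and $s$ there. Therefore

$$\det(\lambda I-A)=\lambda(\lambda-s)\,\chi_A(\lambda), \tag{2}$$

where $\chi_A$ is the characteristic polynomial of the map induced on $\mathbb C^n/\mathcal S$. It is monic of degree $n-2$. The *convergence rate* of $A$ is

$$\gamma(A):=-\max\{\operatorname{Re}\lambda:\chi_A(\lambda)=0\}.$$

**Definition 3.** A matrix $A\in\mathcal A$ *achieves the maneuver* if $\gamma(A)>\max\{0,-a\}$.

Equivalently, $\operatorname{dist}(p(t),\mathcal S)=o(\min\{1,e^{at}\})$ for every $p(0)$. For $a\ge0$, this is global convergence to $\mathcal S$. For $a<0$, it also requires the shape error to vanish faster than the formation shrinks, so that the shape is displayed during the rendezvous.

If $A$ achieves the maneuver, then neither $0$ nor $s$ is a root of $\chi_A$, so $\mathcal S$ has an invariant complement. Hence, for every $\gamma'<\gamma(A)$,

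$$p(t)=c_1\mathbf 1+c_2\Big(e^{st}p^*+v\int_0^te^{st'}\,dt'\;\mathbf 1\Big)+O(e^{-\gamma't}). \tag{3}$$

The constants $c_1,c_2$ depend linearly on $p(0)$, and $c_2\neq0$ outside a hyperplane. The cases $s=0$ and $s\ne0$ of (3) are the two steady-state motions in the main theorem of [3].

## 4 Modified Laplacian matrix

Let $\mathcal G$ be connected. For $i\ne j$, define the *motion parameter*

$$\mu_{ij}:=\frac{v_i^*}{p_i^*-p_j^*}=s+\frac{v_j^*}{p_i^*-p_j^*}. \tag{4}$$

The second expression has a consequence that we will need:

$$\text{given } j \text{ and } \mu\ne s,\text{ at most one agent } i \text{ has } \mu_{ij}=\mu. \tag{5}$$

As in [3], each agent selects a neighbor $b(i)$. We let $A_0\in\mathcal A$ be the matrix with rows $\mu_{ib(i)}(e_i-e_{b(i)})^T$. A leaf has no non-zero static row, so its row is the same in every element of $\mathcal A$.

Let $\mathcal L$ be the space of static Laplacians whose rows in $\mathcal R$ are zero. For $L\in\mathcal L$ and a diagonal matrix $K$ with entries $k_i$,

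$$A=A_0-KL \tag{6}$$

belongs to $\mathcal A$. This is the form used in [3]. The difference is that our $L$ has a kernel of dimension at least $\ell$, so for $\ell\ge3$ it does not determine the shape.

For $J\subseteq\mathcal I$, let $P_J(\lambda)$ be the matrix that takes its rows in $\mathcal R\cup J$ from $\lambda I-A_0$ and its other rows from $L$. By multilinearity,

$$\det(\lambda I-A)=\sum_{J\subseteq\mathcal I}k^{\mathcal I\setminus J}\det P_J(\lambda).$$

By (2), this is divisible by $\lambda(\lambda-s)$ for all $k$. Hence $\det P_J=\lambda(\lambda-s)d_J$ for some polynomials $d_J(\lambda)$, and

$$\chi_A=\sum_{J\subseteq\mathcal I}k^{\mathcal I\setminus J}d_J,\qquad 
d_J=\det L[\mathcal I\setminus J]\;\lambda^{\ell-2+|J|}+\text{lower powers of }\lambda. \tag{7}$$

## 5 Shape maneuvering

### 5.1 A necessary and sufficient graph condition

We will grow a spanning tree one leaf at a time. A new leaf has no freedom, and it brings in the eigenvalue (4), which may be unstable. The next lemma will allow its neighbor to move that eigenvalue. It excludes a fixed mode by a rank argument, in the spirit of Anderson and Clements [13].

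In this subsection, we also apply our definitions to subtrees, with $p^*$ restricted to their nodes. Lemma 2 remains valid for two nodes, and in that case $\chi_A=1$.

**Lemma 4.** *Consider a connected graph with at least two nodes, a node $j$, and a number $\mu\notin\{0,s\}$. Suppose that $\mu_{ij}\ne\mu$ for every leaf $i$ adjacent to $j$. Then $\det(\mu I-A)[\mathcal V\setminus\{j\}]\ne0$ for some $A\in\mathcal A$.*

**Proof.** For $i\ne j$, let $U_i$ be the linear span of the $i$-th rows of all the matrices $\mu I-A$, $A\in\mathcal A$, with column $j$ deleted. It contains the static rows of $i$, with that column deleted. The determinant is multilinear and the rows can be chosen independently. It therefore suffices to find linearly independent vectors $u_i\in U_i$, and we check the condition in (F1).

Fix $J\subseteq\mathcal V\setminus\{j\}$. Let $Z$ be the set of leaves $i\in J$ whose only neighbor $b(i)$ lies outside $J$ and satisfies $\mu_{ib(i)}=\mu$. By hypothesis, $j\notin b(Z)$. By (5), the map $b$ is injective on $Z$. Thus

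$$J':=(J\setminus Z)\cup b(Z)$$

is a subset of $\mathcal V\setminus\{j\}$ with $|J|$ elements.

Let $x$ be supported on $J'$ and annihilated by every $U_i$, $i\in J$. We claim that $x=0$. For $i\in Z$, the $i$-th row of $\mu I-A$ is $\mu e_{b(i)}^T$, so $x_{b(i)}=0$. Hence $x$ is supported on $J\setminus Z$.

Suppose that $x\neq0$, and take $\mathcal C$, $b$ and $\beta$ from Lemma 2 applied to $J$. For $i\in\mathcal C$, we have $\bar{\mathcal N}_i\subseteq\mathcal C\cup\{b\}$, and so

$$0=\big((\mu I-A)x\big)_i=\beta\big(\mu(p_i^*-p_b^*)-v_i^*\big).$$

Thus $\mu_{ib}=\mu$ for all $i\in\mathcal C$. By (5), $\mathcal C$ consists of one node $i$. This node is a leaf whose neighbor $b$ is not in $J$, so $i\in Z$. But $x_i=\beta(p_i^*-p_b^*)\neq0$, which is a contradiction.

It follows that the restriction of $\sum_{i\in J}U_i$ to the columns $J'$ has dimension $|J|$, as required. ∎

We can now prove the first main result. Deducing generic pole placement from one surjective differential is a classical method [14,15]. The task here is to find that differential for every reference shape.

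**Theorem 5.** *Consider an undirected graph $\mathcal G$ with $n\ge3$ nodes, any reference shape $p^*$ with distinct entries, and any motion $(v,s)\ne(0,0)$. The following statements are equivalent.*

1. *Some $A\in\mathcal A$ achieves the maneuver.*
2. *The graph is connected and, if there is a pivot $o$, then $\mathcal G-o$ has at most two components.*
3. *A generic monic polynomial of degree $n-2$ equals $\chi_A$ for some $A\in\mathcal A$.*

*When they hold, for every $\gamma'>0$ there are weights supported on a spanning tree such that every solution of (1) satisfies (3).*

**Proof.** *(3) implies (1).* For any $\gamma'$, the monic polynomials whose roots all have real part below $-\gamma'$ form a non-empty open set. This set contains some $\chi_A$. Hence $\gamma(A)$ can be made arbitrarily large.

*(1) implies (2).* Let $A\in\mathcal A$. If $\mathcal G$ is disconnected, the indicator vector of a component lies in the kernel of $A$. This vector is non-constant and has a repeated entry, so it is not in $\mathcal S$. Thus $\chi_A(0)=0$ and $\gamma(A)\le0$.

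Now let $o$ be a pivot. Then $s\ne0$, and $q:=p^*-p_o^*\mathbf 1$ satisfies $Aq=sq$ and $q_o=0$. For a component $\mathcal C$ of $\mathcal G-o$, let $q_{\mathcal C}$ equal $q$ on $\mathcal C$ and zero elsewhere. On each $\bar{\mathcal N}_i$ with $i\ne o$, the vector $q_{\mathcal C}$ agrees with $q$ or with $0$. Hence $(A-sI)q_{\mathcal C}$ is a multiple of $e_o$.

The vectors $q_{\mathcal C}$ are linearly independent. If there are at least three of them, then $\dim\ker(A-sI)\ge2$. By (2), $\chi_A(s)=0$, and so $\gamma(A)\le-a$.

*(2) implies (3).* Choose a spanning tree $\mathcal T$ in which the pivot, if there is one, has at most two neighbors. Such a tree is obtained by joining $o$ by one edge to a spanning tree of each component of $\mathcal G-o$. We set all the weights outside $\mathcal T$ to zero.

Call a subtree *good* if its map $A\mapsto\chi_A$ has a surjective differential at some point, and hence at generic points. If $\mathcal T$ is good, the image of this map contains an open set, and (F2) gives statement 3.

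We start from any edge of $\mathcal T$ if there is no pivot, and from the pivot with its neighbors in $\mathcal T$ otherwise. A single edge is good because $\chi_A=1$. For a path $i,o,j$, we have $\chi_A=\lambda-\operatorname{tr}A+s$. The row

$$(p_j^*-p_o^*)e_i^T+(p_i^*-p_j^*)e_o^T+(p_o^*-p_i^*)e_j^T \tag{8}$$

is a static row of $o$, and adding it to the $o$-th row of $A$ changes the trace. So this path is good as well.

The rest of $\mathcal T$ is obtained by repeatedly attaching a new leaf $i$ to a node $j$ of the current subtree $\mathcal T'$, where neither $i$ nor $j$ is a pivot. Assume that $\mathcal T'$ is good, let $\mathcal V'$ be its node set, and put $\mu:=\mu_{ij}$. By (4), $\mu\notin\{0,s\}$. By (5), no leaf $i'$ of $\mathcal T'$ adjacent to $j$ has $\mu_{i'j}=\mu$. Lemma 4 then shows that

$$\Delta:=\det(\mu I-A')[\mathcal V'\setminus\{j\}]$$

is non-zero for generic $A'$ in the space $\mathcal A$ of $\mathcal T'$. Choose such an $A'$ at which the differential of $A'\mapsto\chi_{A'}$ is also surjective. For the enlarged tree, take

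$$A=\begin{bmatrix}A'&0\\-\mu e_j^T&\mu\end{bmatrix},\qquad \chi_A=(\lambda-\mu)\chi_{A'} .$$

The differential at $A$ takes values in the polynomials of degree less than $\deg\chi_A$. Variations of $A'$ produce all such polynomials that vanish at $\mu$. It remains to find one variation that changes $\chi_A(\mu)$.

Let $j'$ be a neighbor of $j$ in $\mathcal T'$. As in (8), there is a static row $y^T$ of $j$ supported on $\{i,j,j'\}$ with $y_i=1$. Put $A_\theta:=A+\theta e_jy^T$. The $i$-th row of $\mu I-A_\theta$ is $\mu e_j^T$, and its $i$-th column is $-\theta e_j$. Expanding along this row and this column gives

$$\det(\mu I-A_\theta)=\theta\mu\Delta,\qquad\text{so}\qquad \chi_{A_\theta}(\mu)=\frac{\theta\Delta}{\mu-s}.$$

The derivative in $\theta$ is not zero, so the enlarged tree is good. By induction, $\mathcal T$ is good.

The last claim of the theorem follows by applying the first paragraph of this proof to $\mathcal T$. ∎

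### 5.2 Matching bounds for the gain

Theorem 5 provides any convergence rate, but it does not say how large the weights must be. For a connected graph and $h\ge\|A_0\|$, define the best rate with gain $h$ by

$$\Gamma(h):=\max\{\gamma(A):A\in\mathcal A,\ \|A\|\le h\}.$$

We begin with a limitation that applies to every design.

**Proposition 6.** *For a connected graph, any reference shape and any motion, every $A\in\mathcal A$ satisfies*

$$|\chi_A(0)|\le\|A\|^{\,n-\ell}\,\|A_0\|^{\,\ell-2}.$$

**Proof.** We first show that a static Laplacian has rank at most $n-\ell$. If there is no cut node, this holds because its kernel contains $\mathcal S$. Otherwise, consider an end block with $n'$ nodes. The $n'-1$ rows of its non-cut nodes are supported on the block and annihilate $\mathcal S$, so they span a space of dimension at most $n'-2$. These sets of rows are disjoint for the $\ell$ end blocks, which gives the rank bound.

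Let the columns of $U$ be an orthonormal basis of $\mathcal S^\perp$. Then $\chi_A$ is the characteristic polynomial of $U^HAU$, and $|\chi_A(0)|$ is the product of the $n-2$ singular values of this matrix. Each of them is at most $\|A\|$. Since $A-A_0$ is a static Laplacian, $U^HAU$ is within distance $\|A_0\|$ of a matrix of rank at most $n-\ell$. Its $\ell-2$ smallest singular values are therefore at most $\|A_0\|$. ∎

For a formation at rest, $A_0=0$. Proposition 6 then gives $\chi_A(0)=0$ whenever $\ell\ge3$, which recovers the necessity of 2-rootedness in [1].

To attain the bound, we use (6) with a special $L$. By (7), if all the $k_i$ grow while $L$ is fixed and $d_\emptyset\ne0$, then each root of $d_\emptyset$ attracts an eigenvalue. We therefore look for an $L$ such that $d_\emptyset$ has no roots. We call $L\in\mathcal L$ *tight* if it satisfies the following conditions.

- **(T1)** The polynomial $d_\emptyset$ is a non-zero constant.
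- **(T2)** The map from $\mathcal L$ to the coefficients of $\lambda,\dots,\lambda^{\ell-2}$ in $d_\emptyset$ has a surjective differential at $L$.
- **(T3)** $\det L[J]\ne0$ for every $J\subsetneq\mathcal I$.

The use of (T3) in the next lemma follows Friedland's treatment of the multiplicative inverse eigenvalue problem [16].

**Lemma 7.** *Suppose that a tight $L$ exists. Then there are $R_0\ge1$ and $C>0$ with the following property. If $\pi$ is monic of degree $n-2$ and the smallest modulus of its roots is $R\ge R_0$, then $\pi=\chi_A$ for some $A\in\mathcal A$ with*

$$\|A\|\le C\,\frac{|\pi(0)|}{R^{\,n-2}}\;R^{(n-2)/m}. \tag{9}$$

**Proof.** By (T2), there is an affine family $L(x)\in\mathcal L$, $x\in\mathbb C^{\ell-2}$, with $L(0)=L$, on which the map in (T2) has an invertible differential at $0$. For $\epsilon\in\mathbb C^{\mathcal I}$, define polynomials $\psi_j$ by

$$\sum_{J\subseteq\mathcal I}\epsilon^Jd_J(\lambda)=\sum_{j=0}^{n-2}\psi_j(x,\epsilon)\lambda^j, \tag{10}$$

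where $d_J$ is computed from $L(x)$. If no $\epsilon_i$ is zero, then by (7) this polynomial equals $\epsilon^{\mathcal I}\chi_A$, where $A=A_0-KL(x)$ and $k_i=1/\epsilon_i$.

By (T1), the map

$$F:=(\psi_1,\dots,\psi_{n-2})/\psi_0$$

is holomorphic near the origin of $\mathbb C^{\ell-2}\times\mathbb C^m=\mathbb C^{n-2}$, and $F(0)=0$. For $1\le j\le m$, the degrees in (7) give

$$\psi_{\ell-2+j}=H_j(x,\epsilon)+O(\|\epsilon\|^{j+1}),\qquad H_j:=\sum_{|J|=j}\epsilon^J\det L(x)[\mathcal I\setminus J],$$

uniformly for bounded $x$.

If $\epsilon\ne0$ has support $J$, then $H_{|J|}(0,\epsilon)=\epsilon^J\det L[\mathcal I\setminus J]$, which is non-zero by (T3). So the forms $H_j(0,\cdot)$ have no common zero on the unit sphere. By compactness and homogeneity, there are $\eta>0$ and a bounded neighborhood $\Omega$ of the origin on which $|\psi_0|\geq\eta$ and

$$\max_{1\le j\le m}\frac{|F_{\ell-2+j}(x,\epsilon)|}{\|\epsilon\|^j}\ge\eta\qquad\text{whenever }\epsilon\ne0. \tag{11}$$

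A zero of $F$ in $\Omega$ must therefore have $\epsilon=0$. After shrinking $\Omega$, the choice of $L(x)$ forces $x=0$ as well. By (F3), $F(\Omega)$ is a neighborhood of $0$.

Write $\pi(\lambda)/\pi(0)=1+\sum_{j\ge1}\beta_j\lambda^j$. Since the roots have modulus at least $R$, we have $|\beta_j|\le2^nR^{-j}$. Thus, if $R_0$ is large enough, $F(x,\epsilon)=\beta$ has a solution in $\Omega$. Its last equation reads

$$\epsilon^{\mathcal I}=\psi_0/\pi(0)\neq0 .$$

So the matrix $A$ is well defined, and $\chi_A=\pi$ because the two polynomials are proportional and monic.

It remains to bound the gains. By (11), some $j\le m$ satisfies $\eta\|\epsilon\|^j\le2^nR^{-(\ell-2+j)}$. Since $(\ell-2+j)/j\ge(n-2)/m$ and $R\geq1$, we obtain $\|\epsilon\|\le C_1R^{-(n-2)/m}$. Hence

$$|k_i|\le\frac{\|\epsilon\|^{m-1}}{|\epsilon^{\mathcal I}|}\le C_2\,|\pi(0)|\,R^{-(n-2)(m-1)/m},$$

with $C_1,C_2$ independent of $\pi$. The matrices $L(x)$ are bounded on $\Omega$. Since $|\pi(0)|\ge R^{n-2}$, the term $\|A_0\|$ can be absorbed into the constant, and (9) follows. ∎

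We now construct tight Laplacians. For $\ell\ge3$, the idea is to shrink the agents in $\mathcal I$ into a small cluster, which then acts as the center of a star. This gives an open set of shapes, and (F2) extends the conclusion to generic shapes.

**Lemma 8.** *Let $\mathcal G$ be connected and fix $(v,s)\ne(0,0)$. A tight $L$ exists for every reference shape if $\ell=2$, and for a generic reference shape if $\ell\ge3$.*

**Proof.** Let $\ell=2$. Then (T2) is void and $d_\emptyset=\det L[\mathcal I]$. So we need $\det L[J]\ne0$ for all $J\subseteq\mathcal I$.

Fix $J$ and let $J'\subseteq J$. By Lemmas 1(1) and 2, no non-zero vector supported on $J'$ is annihilated by all the static rows of the agents in $J'$. These rows, restricted to the columns $J$, thus span a space of dimension at least $|J'|$. By (F1), $\det L[J]$ is a non-zero polynomial on $\mathcal L$. A generic $L$ makes all these finitely many polynomials non-zero.

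Now let $\ell\ge3$. By Lemma 1(2), all the neighbors of a root lie in $\mathcal I$, and $\mathcal G[\mathcal I]$ is connected. We may assume that $v\ne0$, since replacing $(p^*,v)$ by $(p^*-\mathbf 1,v+s)$ changes neither the relative positions nor the $v_i^*$.

A *flow* assigns numbers $f_{ij}=-f_{ji}\in\mathbb C$ to the edges, with $\sum_{j\in\mathcal N_i}f_{ij}=0$ for all $i\in\mathcal I$. Its outflow at a root $r$ is $\sigma_r(f):=\sum_{i\in\mathcal N_r}f_{ri}$. The outflows sum to zero. Conversely, every zero-sum vector is the outflow of some flow, as one sees by routing along paths between roots.

*Step 1: a particular flow.* For distinct numbers $\nu_r\ne s$, $r\in\mathcal R$, put

$$\xi^0_r:=\frac{v}{\nu_r-s},\qquad \sigma_r^0:=\prod_{r'\ne r}\frac1{\nu_r-\nu_{r'}},\qquad Q_\sigma(\lambda):=\sum_r\sigma_r\prod_{r'\ne r}(\lambda-\nu_{r'}).$$

By Lagrange interpolation, $\sigma\mapsto Q_\sigma$ maps the zero-sum vectors bijectively onto the polynomials of degree at most $\ell-2$. Moreover $Q_{\sigma^0}=1$, and in particular $\sum_r\sigma_r^0=0$.

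We choose the $\nu_r$ so that $\sigma^0$ has a non-zero sum over every non-empty proper subset of $\mathcal R$. This holds generically. Indeed, if $r$ is in the subset and $r'$ is not, then the sum, as a function of $\nu_{r'}$, has a pole at $\nu_r$.

Next we split each $\sigma_r^0$ among the edges at $r$, so that $\sum_if^0_{ri}=\sigma_r^0$. For a generic splitting,

$$f^0_{ri}\text{ has a non-zero sum over every non-empty proper set of root edges.} \tag{12}$$

To see this, note that such a sum is either a non-constant affine function of the splitting or one of the partial sums of $\sigma^0$ just considered.

Put $g_i:=\sum_{r\in\mathcal R\cap\mathcal N_i}f^0_{ri}$ for $i\in\mathcal I$, so that $\sum_ig_i=0$. Give the edges of $\mathcal G[\mathcal I]$ symmetric positive weights $w_{ij}^0$, let $\Lambda^0$ be the corresponding real Laplacian, and solve $\Lambda^0(\xi^0_i)_{i\in\mathcal I}=g$. Setting $f^0_{ij}:=w^0_{ij}(\xi_i^0-\xi_j^0)$ on these edges completes $f^0$ to a flow with outflow $\sigma^0$.

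We claim that, for generic positive weights, $\xi_i^0\ne\xi_j^0$ on every edge $\{i,j\}$ of $\mathcal G[\mathcal I]$. Call a node of $\mathcal I$ a *port* if it is adjacent to a root. No set of at most one node separates $\{i,j\}$ from the ports in $\mathcal G[\mathcal I]$. Otherwise, removing that set would leave a component without ports, in contradiction with Lemma 1(1). By Menger's theorem [10], two disjoint paths in $\mathcal G[\mathcal I]$, possibly of length zero, join $i$ and $j$ to ports. Extend these paths and the edge $\{i,j\}$ to a spanning tree of $\mathcal G[\mathcal I]$.

The difference $\xi^0_i-\xi^0_j$ is a rational function of the weights, with a principal cofactor of $\Lambda^0$ as its denominator. Evaluate it with weight one on that tree and zero elsewhere. The cofactor is then $1$, and the difference equals the sum of $g$ over the side of the edge that contains $i$. Both sides contain a port, so this sum is non-zero by (12). Hence the rational function is not identically zero, which proves the claim. We fix positive weights with this property.

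*Step 2: clustered shapes.* Let $(f,\xi,\delta)$ be close to $(f^0,\xi^0,0)$, where $f$ is a flow, $\xi\in\mathbb C^n$ and $\delta\in\mathbb C$. Define

$$p_i^*=\delta\xi_i\quad(i\in\mathcal I),\qquad p_r^*=\xi_r\quad(r\in\mathcal R).$$

Let $L$ have zero rows in $\mathcal R$. For $i\in\mathcal I$, let $(Lx)_i=\sum_{j\in\mathcal N_i}w_{ij}(x_i-x_j)$ with

$$w_{ij}=\frac{f_{ij}}{\xi_i-\xi_j}\quad(j\in\mathcal I),\qquad w_{ir}=\frac{\delta f_{ri}}{\xi_r-\delta\xi_i}\quad(r\in\mathcal R).$$

In both cases $w_{ij}(p_i^*-p_j^*)=\delta f_{ij}$, so $Lp^*=0$. The motion parameter of a root is

$$\mu_r:=\mu_{rb(r)}=\frac{v+s\xi_r}{\xi_r-\delta\xi_{b(r)}} .$$

At $\delta=0$ it equals $\nu_r:=s+v/\xi_r$. This extends the notation $\nu_r$, and with it $Q_\sigma$, to $\xi$ near $\xi^0$. By Step 1, all the entries of $P_\emptyset$ are holomorphic near $(f^0,\xi^0,0)$.

The $r$-th row of $P_\emptyset$ is $(\lambda-\mu_r)e_r^T+\mu_re_{b(r)}^T$. Taking the Schur complement of the diagonal block indexed by $\mathcal R$ gives

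$$\det P_\emptyset=\det(\Lambda+\delta N)\prod_r(\lambda-\mu_r).$$

Here $\Lambda$ is the Laplacian of $\mathcal G[\mathcal I]$ with the symmetric weights $w_{ij}$, and

$$(Nx)_i=\sum_{r\in\mathcal R\cap\mathcal N_i}\frac{f_{ri}}{\xi_r-\delta\xi_i}\Big(x_i+\frac{\mu_r}{\lambda-\mu_r}\,x_{b(r)}\Big).$$

The matrix $\Lambda$ has zero row and column sums. Its adjugate is therefore $\tau\mathbf 1\mathbf 1^T$ for a scalar $\tau$, which is positive at $(f^0,\xi^0)$. (If $m=1$, then $\tau=1$.) Hence

$$\det(\Lambda+\delta N)=\delta\tau\,\mathbf 1^TN\mathbf 1+O(\delta^2).$$

At $\delta=0$, the identities $1/\xi_r=(\nu_r-s)/v$ and $\sum_r\sigma_r=0$ give

$$\mathbf 1^TN\mathbf 1=\frac\lambda v\sum_r\sigma_r\frac{\nu_r-s}{\lambda-\nu_r}=\frac{\lambda(\lambda-s)}v\sum_r\frac{\sigma_r}{\lambda-\nu_r}.$$

Consequently, the coefficients of $d_\emptyset/\delta$ extend holomorphically to $\delta=0$, where

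$$\frac{d_\emptyset}{\delta}\Big|_{\delta=0}=\frac\tau v\,Q_{\sigma(f)}. \tag{13}$$

At $(f^0,\xi^0)$, the right-hand side of (13) is a non-zero constant. The derivatives with respect to $f$ of its coefficients of $\lambda,\dots,\lambda^{\ell-2}$ are $\tau/v$ times those of $Q_{\sigma(f)}$, because these coefficients of $Q_{\sigma^0}$ vanish. This differential is surjective, since the linear map $f\mapsto Q_{\sigma(f)}$ is onto the polynomials of degree at most $\ell-2$.

By the implicit function theorem, for every $(\xi,\delta)$ near $(\xi^0,0)$ there is a flow $f$ near $f^0$ for which $d_\emptyset/\delta$ is a non-zero constant and the differential is still surjective. For $\delta\ne0$, this gives (T1). It also gives (T2), because $L$ depends linearly on $f$. Finally, for $J\subsetneq\mathcal I$, the matrix $L[J]$ is close to the positive definite matrix $\Lambda^0[J]$, so (T3) holds.

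Fix a small $\delta\ne0$, let $\xi$ vary, and discard the vectors $p^*$ with a repeated entry. We obtain a non-empty open set of reference shapes that admit a tight $L$.

*Step 3: generic shapes.* For any reference shape, the weights $w_{ij}$ with $i\in\mathcal I$ and $j\in\mathcal N_i\setminus\{b(i)\}$ are linear coordinates on $\mathcal L$. The remaining weights are determined by $Lp^*=0$. In these coordinates, (T1)–(T3) are Boolean combinations of conditions on the vanishing of rational functions, whose denominators are products of differences $p_i^*-p_j^*$. So the pairs $(p^*,L)$ with $L$ tight form a constructible set. Its projection to $p^*$ has non-empty interior by Step 2, and (F2) completes the proof. ∎

We can now state the second main result.

**Theorem 9.** *Let $\mathcal G$ be a connected undirected graph with $n\ge3$ nodes and $\ell$ end blocks, where $\ell=2$ if there is no cut node. Fix a motion $(v,s)\ne(0,0)$.*

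1. *For every reference shape and every $h\ge\|A_0\|$,*
$$\Gamma(h)\le\|A_0\|^{\frac{\ell-2}{n-2}}\;h^{\frac{n-\ell}{n-2}} .$$
2. *For a generic reference shape, there are positive constants $c,h_0,R_0$, depending on the graph, the shape and the motion, such that*
$$\Gamma(h)\ge c\,h^{\frac{n-\ell}{n-2}}\qquad\text{for all }h\ge h_0,$$
*and every monic polynomial of degree $n-2$ without roots in the disk $|\lambda|<R_0$ equals $\chi_A$ for some $A\in\mathcal A$.*
3. *If $\mathcal G$ is 2-rooted, statement 2 holds for every reference shape, and every monic polynomial of degree $n-2$ equals $\chi_A$ for some $A\in\mathcal A$.*

**Proof.** If $\gamma(A)>0$, then $\gamma(A)^{n-2}\le|\chi_A(0)|$. So statement 1 follows from Proposition 6.

Lemmas 7 and 8 give the assignment claim in statement 2. For $\pi=(\lambda+R)^{n-2}$ with $R\geq R_0$, they give a matrix with $\gamma(A)=R$ and $\|A\|\le CR^{(n-2)/m}$. Taking $R=(h/C)^{m/(n-2)}$ proves the lower bound.

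If $\mathcal G$ is 2-rooted, then $\ell=2$, and Lemma 8 applies to every reference shape. Fix a tight $L$ and consider the map $k\mapsto\chi_A$ given by (6), which has $m=n-2$ variables. By (7), the coefficient of $\lambda^{n-2-j}$ is

$$\sum_{|J|=j}k^J\det L[J]+\text{terms of lower degree in }k,\qquad 1\le j\le n-2 .$$

As in the proof of Lemma 7, these leading forms have no common zero other than $k=0$. The map is therefore proper, and it is onto by (F3). ∎

Statement 3 is a direct adaptation of Friedland's argument [16], and the linear growth of the rate on 2-rooted graphs is implicit in [3]. The new content of Theorem 9 is the case $\ell\ge3$. In that case, statement 2 cannot in general be extended to all shapes, because of the pivot obstruction in Theorem 5.

## 6 Applications and comparisons

*Travelling formation.* A non-zero translation has no pivot, so it can be achieved on every connected graph and for every reference shape. As in [3], the final size and heading are set by $c_2$ in (3).

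On a star, the weights have a closed form, which is valid for any motion whose pivot is not the center. Let agent $1$ be the center. Put $z_i:=p_i-p_1$ and $\mu_i:=\mu_{i1}$ for $i\ge2$. By (4), the $\mu_i$ are distinct and different from $s$. Given any monic $\pi$ of degree $n-2$, take

$$u_i=\mu_iz_i,\qquad u_1=\sum_{i\ge2}\alpha_iz_i,\qquad \alpha_i=\frac{(\mu_i-s)\,\pi(\mu_i)}{\prod_{j\ge2,\,j\ne i}(\mu_i-\mu_j)}. \tag{14}$$

Then $\dot z_i=\mu_iz_i-u_1$. By interpolation at the $\mu_i$, the characteristic polynomial of this system is

$$\Big(1+\sum_i\frac{\alpha_i}{\lambda-\mu_i}\Big)\prod_i(\lambda-\mu_i)=(\lambda-s)\pi(\lambda).$$

Setting $\lambda=s$ gives $\sum_i\alpha_i(p_i^*-p_1^*)=v_1^*$. Hence the closed loop belongs to $\mathcal A$, and $\chi_A=\pi$.

For example, place the center at $0$ and three leaves at the cube roots of unity, and let $(v,s)=(1,0)$. Then (14) gives

$$\mu_i=1/p_i^*,\qquad \alpha_i=\tfrac13\mu_i^2(\mu_i+\gamma)^2,\qquad \chi_A=(\lambda+\gamma)^2 .$$

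No weights can hold this shape at rest on this graph. In motion, it converges with any rate $\gamma>0$. The gain grows like $\gamma^2$, and Proposition 6 shows that this order is optimal.

*Enclosing of a target.* Let $s=\iota\omega\ne0$ and $v=-sp_o^*$, so that the target $o$ is the pivot. If the target is a leaf, its row in $A$ is zero, and it neither moves nor senses. Theorem 5 shows that any connected team can orbit a stationary target in the desired shape, even if only one member senses the target. In contrast, three teams that are linked only through the target cannot do so with (1), even if the target cooperates.

*Shaped consensus.* Let $a<0$, and let the fixed point of the motion be the centroid of $p^*$. If no agent sits at the centroid, then every connected graph allows a rendezvous in which the shape error decays faster than the size of the formation.

*The cost of a sparse graph.* In a tree whose non-leaf nodes all have degree $d$, we have $m(d-1)=n-2$. For generic shapes, the best rate thus has order $h^{1/(d-1)}$, and the exponent does not depend on the size of the tree. The theorem of [3] covers only $d=2$.

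Multiplying the motion by $\kappa>0$ multiplies $\mathcal A$ by $\kappa$. For generic shapes and large $h/\kappa$, the best rate then has order

$$\kappa^{\frac{\ell-2}{n-2}}\;h^{\frac{n-\ell}{n-2}} .$$

In the analysis of [3], a faster motion is a larger perturbation for the gain to overcome. On graphs that are not 2-rooted, and in this regime, the order of the best rate increases with the speed of the motion.

## 7 Conclusions

For shapes without coincident agents and non-zero motions, we have characterized the undirected graphs on which a complex Laplacian achieves the maneuver. For generic shapes, we have also found the optimal order of the convergence rate as the gain grows. We have not treated directed graphs, the optimal order for non-generic shapes when $\ell\ge3$, or an efficient distributed computation of the weights.
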